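# AN ELEMENTARY PROOF OF THE CONSISTENCY OF FUZZY SIEVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Landajo showed that Gaussian fuzzy systems, fitted by least squares under a known bound on their values and first derivatives, estimate a regression surface uniformly and with probability one. A short, self-contained proof of this theorem is given. It rests on an identity: a Bernstein polynomial in hyperbolic tangent coordinates is exactly a Gaussian fuzzy system. This produces explicit approximants that inherit the bounds of the target. The statistical part then needs only compactness and the ordinary strong law of large numbers. No universal approximation theorem, uniform law of large numbers or general theorem on sieves is invoked. The companion theorems on stationary ergodic data and on $L_1$ learning follow in a few more lines.

**Index terms**—fuzzy systems, sieve estimation, strong consistency, Bernstein polynomials, least squares, least absolute deviations

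## I. INTRODUCTION AND MOTIVE

Fuzzy rule-based systems can approximate continuous functions (Wang and Mendel [21], Kosko [11]), and also smooth functions together with their derivatives (Kreinovich et al. [12], Landajo et al. [14]). Landajo [13] proved that they can also learn such functions from noisy data. His main theorem concerns least squares estimation under a known bound on the regression surface and its first derivatives. It asserts almost sure uniform convergence whenever the permitted number of rules tends to infinity, at any speed. Ferrari-Trecate and Rovatti [5] later obtained consistency in Sobolev norms for a different fuzzy regression algorithm.

The proof in [13], the only one known to us, follows Gallant and White [8] and imports three results. *First*, the theorem of [14] on simultaneous approximation of functions and derivatives is combined with a shrinking argument, to find approximants that obey the bound. *Second*, a uniform strong law of Gallant [7] controls the least squares criterion. For dependent data, a further uniform law, due to Pötscher and Prucha [18], is needed. *Third*, Gallant's general consistency theorem [6], [8] gives the conclusion.

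Here these results are replaced by two short lemmas, both proved in full. The first writes down an approximating fuzzy system as the expected value of the target at an average of coin tosses. That one formula shows both that the system obeys the bound and that it is close to the target. Derivatives are never approximated, and no shrinking is required. The second lemma uses the fact that the *root* mean squared error is 1-Lipschitz in the fitted function, whatever the data. Convergence of the criterion at each fixed function is therefore enough.

Most of the ingredients are classical. Approximation by coin tossing is due to Bernstein [3]. His polynomials are known to preserve Lipschitz constants (Lindvall [15], Brown et al. [4]), and the monotone coupling used below is a familiar way to see this. Baldi [2] used Bernstein polynomials to study networks of bell-shaped units. It is standard that normalized Gaussians of equal width reduce to logistic weights, and closure of Gaussian systems under products is used in [21]. We also borrow McShane's extension formula [16]. The subsequence argument goes back to Wald [20] and Jennrich [10] and underlies Gallant's theorem too; for the role of equicontinuity in such arguments see Newey [17]. Our contribution is to realize the Bernstein operator exactly inside the constrained class of [13], which makes an elementary proof of the whole theorem possible. Lipschitz-constrained approximation by neural networks has been obtained from closure under maxima and minima (Anil et al. [1]), a property that smooth fuzzy systems lack.

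Section II describes the estimation problem. Section III states the three theorems of [13], with comments, and Section IV concludes. The proofs are in the Appendix.

## II. FUZZY SYSTEMS AND SIEVE ESTIMATION

### A. The Parameter Space

Let $X\subset\mathbb R^N$ be nonempty, compact and convex. Write $\|\theta\|=\sup_{x\in X}|\theta(x)|$ and $|x|_1=\sum_i|x_i|$. The subscript $i$ always refers to coordinates, and $t$ to observations. For a given $B>0$, put

$$\Theta=\{\theta\in C^1(X):\ \|\theta\|\le B,\ \ \|\partial\theta/\partial x_i\|\le B\ \text{ for } i=1,\dots,N\},$$

and let $\bar\Theta$ be its closure in $C(X)$. By the mean value theorem and passage to the limit, every $\theta\in\bar\Theta$ satisfies

$$|\theta(x)|\le B,\qquad |\theta(x)-\theta(x')|\le B|x-x'|_1 \tag{1}$$

for $x,x'\in X$. Thus $\bar\Theta$ is closed, bounded and equicontinuous, and so it is compact by the Arzelà–Ascoli theorem.

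### B. Fuzzy Rule-Based Sieves

A sieve estimator (Grenander [9]) minimizes a sample criterion over a model class that grows with the sample. The classes used in [13] are as follows.

**Definition (Gaussian Fuzzy Systems):** Fix $c_1,\dots,c_4>0$. The class $A_m$ consists of the restrictions to $X$ of the functions

$$g(x)=\frac{\sum_{j=1}^m\beta_j\prod_{i=1}^N a_{ij}\exp\!\big(-(x_i-\mu_{ij})^2/(2\sigma_{ij}^2)\big)}{\sum_{j=1}^m\prod_{i=1}^N a_{ij}\exp\!\big(-(x_i-\mu_{ij})^2/(2\sigma_{ij}^2)\big)} \tag{2}$$

whose consequents $\beta_j$, centers $\mu_{ij}$, widths $\sigma_{ij}$ and heights $a_{ij}$ satisfy

$$|\beta_j|\le c_1m,\quad |\mu_{ij}|\le c_2m,\quad \frac{c_3}{m}\le\sigma_{ij}\le c_3m,\quad 0\le a_{ij}\le c_4m,\quad \max_j\min_i a_{ij}\ge\frac{c_4}{m}.$$

Any fixed system of the form (2) with positive widths and heights belongs to $A_m$ for all large $m$. Indeed, its own parameters eventually meet these bounds, and it can be padded with inactive rules having $a_{ij}=\beta_j=\mu_{ij}=0$ and $\sigma_{ij}=c_3$.

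The sieve is $\Theta_m=A_m\cap\bar\Theta$. This set contains the zero function. It is compact because $A_m$ is a continuous image of a compact parameter set. The minimizers considered below therefore exist.

## III. MAIN RESULTS

### A. Heuristics and Conventions

Suppose that a coin has log-odds proportional to an input $u$. As a function of $k$, the probability of $k$ heads in $r$ tosses is then proportional to $\binom rk e^{\lambda ku}$ for a constant $\lambda$. Completing the square turns these probabilities into normalized Gaussian membership functions of $u$. Hence every expectation computed from the number of heads is a fuzzy system. With suitable scaling, the average of the tosses stays near $u$ and, in mean, moves no faster than $u$. The first property gives approximation, and the second preserves the derivative bound. Lemma A.1 supplies the details.

All data are defined on a complete probability space $(\Omega,\mathcal A,P_0)$. The sample criteria are

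$$s_n(\theta)=\frac1n\sum_{t=1}^n[y_t-\theta(x_t)]^2,\qquad \ell_n(\theta)=\frac1n\sum_{t=1}^n|y_t-\theta(x_t)|.$$

The number of rules $m(n)$ may depend on the data. Assumptions and theorems are numbered as in [13].

### B. Least Squares Learning (Cross-Sectional Data)

**Assumption 1.1 (Data-Generating Process):**

a) $y_t=\theta^*(x_t)+e_t$ with $x_t\in X$, and the sequence $\{x_t\}$ is independent of the sequence $\{e_t\}$.

b) The errors are i.i.d. with law $P$, mean zero and variance $\sigma_e^2<\infty$.

c) Almost surely, the empirical law $\mu_n$ of the first $n$ inputs converges weakly to a probability measure $\mu$ that gives positive mass to each nonempty open subset of $X$.

**Assumption 1.2 (Contour Knowledge):** The target function lies in $\Theta$.

**Assumption 1.3 (Identification):** The only minimizer over $\bar\Theta$ of
$$s^*(\theta)=\iint[e+\theta^*(x)-\theta(x)]^2\,P(de)\,\mu(dx)$$
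is $\theta^*$.

**Assumption 1.4 (Sieve):** Estimation is carried out over the sets $\Theta_m$ of Section II.B.

**Theorem 1:** *Suppose that Assumptions 1.1–1.4 hold, that $m(n)\to\infty$ a.s., and that $\hat\theta_{m(n)}$ minimizes $s_n$ over $\Theta_{m(n)}$. Then, almost surely, $\|\hat\theta_{m(n)}-\theta^*\|\to0$, and $\Phi(\hat\theta_{m(n)})\to\Phi(\theta^*)$ for every $\|\cdot\|$-continuous functional $\Phi$.*

**Comments on Theorem 1**

*Remark 1:* The inputs may be deterministic or dependent among themselves, and the growth of $m(n)$ is unrestricted. The proof gives a single event of probability one on which convergence holds for all sequences $m(n)\to\infty$ and all choices of minimizers. No measurable selection is needed.

*Remark 2:* Lemma A.1 shows that $\bar\Theta$ is exactly the set of functions satisfying (1). The proofs use Assumption 1.2 only to place the target in $\bar\Theta$, so all three theorems also cover nondifferentiable targets that satisfy (1).

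### C. Least Squares Learning (Stationary Ergodic Data)

**Assumption 2.1 (Data-Generating Process):** $X=I^N$ for a compact interval $I$. The process $\{(x_t,y_t)\}$ takes values in $X\times I$ and is strictly stationary and ergodic, with marginal law $H$. The law of $x_t$ gives positive mass to each nonempty open subset of $X$.

**Assumption 2.2 (Identification):** The only minimizer over $\bar\Theta$ of $s^*(\theta)=\int[y-\theta(x)]^2\,dH$ is $\theta^*$.

**Theorem 2:** *Theorem 1 remains true when Assumptions 1.1 and 1.3 are replaced by Assumptions 2.1 and 2.2.*

### D. Robust Learning ($L_1$ Estimation with Cross-Sectional Data)

**Assumption 3.1 (Data-Generating Process):** Parts a) and c) of Assumption 1.1 hold, with the target now written $\theta^{**}$. The errors are i.i.d. with law $P$ and $E|e_t|<\infty$. Their distribution function $F$ has $F(0)=1/2$ and is continuous and strictly increasing at $0$.

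**Assumption 3.2 (Identification):** The only minimizer over $\bar\Theta$ of
$$\ell^{**}(\theta)=\iint|e+\theta^{**}(x)-\theta(x)|\,P(de)\,\mu(dx)$$
is $\theta^{**}$.

**Theorem 3:** *Suppose that Assumptions 1.2, 1.4, 3.1 and 3.2 hold, that $m(n)\to\infty$ a.s., and that $\tilde\theta_{m(n)}$ minimizes $\ell_n$ over $\Theta_{m(n)}$. Then, almost surely, $\|\tilde\theta_{m(n)}-\theta^{**}\|\to0$, and $\Phi(\tilde\theta_{m(n)})\to\Phi(\theta^{**})$ for every $\|\cdot\|$-continuous functional $\Phi$.*

## IV. CONCLUDING REMARKS AND FURTHER RESEARCH

Consistency under a derivative bound requires approximants that *respect* the bound, and this is easier to arrange than convergence of their derivatives. For Gaussian systems it can be done with a regular grid of centers, one common width, and consequents read directly from an extension of the target.

The construction was chosen for brevity, and its number of rules has not been optimized. Its heights also differ greatly in size, so it enters $A_m$ only for very large $m$. This is harmless for consistency. Good convergence rates under the particular bounds defining $A_m$ would call for a more economical construction.

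## APPENDIX: MATHEMATICAL PROOFS

The only probabilistic limit theorem we use is the textbook strong law for real random variables $W_t$ [19, Chapters IV and V]. It states that $n^{-1}\sum_{t\le n}(W_t-EW_t)\to0$ a.s. in either of two cases:

- the $W_t$ are independent with bounded variances (Kolmogorov);
- the $W_t$ are integrable and i.i.d., or more generally integrable, stationary and ergodic (Kolmogorov, Birkhoff).

The first lemma constructs the approximants.

**Lemma A.1:** *Let $\theta:X\to\mathbb R$ satisfy (1). There are functions $g_1,g_2,\dots$ such that $\|g_q-\theta\|\to0$ and each $g_q$ lies in $\Theta_m$ for all large $m$.*

**Proof of Lemma A.1:**

Extend $\theta$ to $\mathbb R^N$ by

$$f(z)=\min\Big\{B,\ \min_{x\in X}\big[\theta(x)+B|z-x|_1\big]\Big\}.$$

By (1), $f=\theta$ on $X$ and $|f|\le B$. As a minimum of functions that are $B$-Lipschitz for $|\cdot|_1$, the function $f$ is $B$-Lipschitz too.

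Fix an integer $q\ge1$ and put $r=q^4$. Let $U_1,\dots,U_r$ be independent and uniform on $(-1,1)$. For $u\in\mathbb R$, let the $l$th coin have value $q$ if $U_l\le\tanh(u/q)$, and value $-q$ otherwise. The values $\pm q$ have probabilities $e^{\pm u/q}/(2\cosh(u/q))$. Let $S(u)$ be the average of the $r$ coins. Then $S(u)$ is nondecreasing in $u$, and

$$E\,S(u)=\tau(u):=q\tanh(u/q),\qquad \operatorname{Var}S(u)\le q^2/r=q^{-2}.$$

Take independent copies $S_1,\dots,S_N$ of the random function $S$, and define

$$g_q(x)=E\,f\big(S_1(x_1),\dots,S_N(x_N)\big),\qquad x\in\mathbb R^N.$$

(a) *$g_q$ is a Gaussian fuzzy system.* The possible values of $S(u)$ are $v_k=(2k-r)/q^3$ for $k=0,\dots,r$, and

$$\Pr\{S(u)=v_k\}=\binom rk\frac{e^{q^2v_ku}}{(2\cosh(u/q))^r}.$$

Since $2v_ku=u^2+v_k^2-(u-v_k)^2$, this probability equals

$$w_k(u):=\binom rk e^{q^2v_k^2/2}\cdot e^{-q^2(u-v_k)^2/2}$$

times a factor that does not depend on $k$. The probabilities sum to one, so

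$$g_q(x)=\frac{\sum_{\mathbf k}f(v_{k_1},\dots,v_{k_N})\prod_{i}w_{k_i}(x_i)}{\sum_{\mathbf k}\prod_{i}w_{k_i}(x_i)},$$

where $\mathbf k$ ranges over $\{0,\dots,r\}^N$. This has the form (2), with widths $1/q$ and positive heights. Hence $g_q$ is smooth and, by Section II.B, belongs to $A_m$ for all large $m$.

(b) *$g_q$ obeys the bounds.* Clearly $|g_q|\le B$. Because $S$ is monotone and $0\le\tau'\le1$,

$$E|S(u)-S(u')|=|\tau(u)-\tau(u')|\le|u-u'|.$$

Therefore, on all of $\mathbb R^N$,

$$|g_q(x)-g_q(x')|\le B\sum_iE|S_i(x_i)-S_i(x_i')|\le B|x-x'|_1.$$

Each partial derivative of $g_q$ is thus bounded by $B$, and $g_q\in\Theta$.

(c) *$g_q$ approaches $\theta$.* From $1-\tau'(u)=\tanh^2(u/q)\le u^2/q^2$ we get $|\tau(u)-u|\le|u|^3/(3q^2)$. The variance bound gives $E|S(u)-\tau(u)|\le1/q$. Choose $M$ with $X\subset[-M,M]^N$. For every $x\in X$,

$$|g_q(x)-\theta(x)|\le B\sum_iE|S_i(x_i)-x_i|\le NB\Big(\frac1q+\frac{M^3}{3q^2}\Big).\qquad\blacksquare$$

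The second lemma reduces consistency to convergence of the criterion at one function at a time. Let $p\in\{1,2\}$, let $H$ be a probability law on $X\times\mathbb R$ with $\int|y|^p\,dH<\infty$, and put

$$R_n(\theta)=\Big(\frac1n\sum_{t=1}^n|y_t-\theta(x_t)|^p\Big)^{1/p},\qquad R(\theta)=\Big(\int|y-\theta(x)|^p\,dH\Big)^{1/p}.$$

**Lemma A.2:** *Suppose that $R$ has a unique minimizer $\theta^\circ$ in $\bar\Theta$, and that $R_n(\theta)\to R(\theta)$ a.s. for each fixed $\theta\in\bar\Theta$. Then the following holds with probability one. Whenever $m(n)\to\infty$ and $\theta_n$ minimizes $R_n$ over $\Theta_{m(n)}$, we have $\|\theta_n-\theta^\circ\|\to0$, and hence $\Phi(\theta_n)\to\Phi(\theta^\circ)$ for every continuous $\Phi$.*

**Proof of Lemma A.2:**

By the triangle inequality in $L_p$, both $R_n$ and $R$ are 1-Lipschitz for $\|\cdot\|$. Let $D$ be a countable dense subset of the compact set $\bar\Theta$. Work on the event, of probability one, where $R_n(d)\to R(d)$ for all $d\in D$. For $\theta\in\bar\Theta$ and $d\in D$ we have $\limsup_n|R_n(\theta)-R(\theta)|\le2\|\theta-d\|$. So on this event $R_n(\theta)\to R(\theta)$ for all $\theta\in\bar\Theta$.

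Let $\theta$ be any limit point of $\{\theta_n\}$, and let $g_q$ be the approximants to $\theta^\circ$ from Lemma A.1. For fixed $q$ and large $n$ we have $g_q\in\Theta_{m(n)}$, so

$$R_n(\theta)\le R_n(\theta_n)+\|\theta_n-\theta\|\le R_n(g_q)+\|\theta_n-\theta\|.$$

Passing to the limit along a subsequence with $\theta_n\to\theta$ gives $R(\theta)\le R(g_q)$. Letting $q\to\infty$ gives $R(\theta)\le R(\theta^\circ)$, whence $\theta=\theta^\circ$. The sequence $\{\theta_n\}$ lies in a compact set and has no limit point other than $\theta^\circ$, so it converges to $\theta^\circ$. $\blacksquare$

**Proof of Theorem 1:**

Take $p=2$, and let $H$ be the law of $(x,\theta^*(x)+e)$ when $(x,e)$ has law $\mu\times P$. Then $R_n=\sqrt{s_n}$ and $R=\sqrt{s^*}$, and taking square roots does not change minimizers. By Assumption 1.3 and Lemma A.2, it suffices to show that $s_n(\theta)\to s^*(\theta)$ a.s. for each fixed $\theta\in\bar\Theta$.

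The function $h=\theta^*-\theta$ is continuous, $|h|\le2B$, and

$$s_n(\theta)=\frac1n\sum_{t=1}^ne_t^2+\frac2n\sum_{t=1}^nh(x_t)e_t+\int h^2\,d\mu_n.$$

Almost surely, the first term tends to $\sigma_e^2$ by the strong law, and the third tends to $\int h^2d\mu$ by weak convergence. Conditionally on the whole input sequence, the variables $h(x_t)e_t$ are independent and centered, with variances at most $4B^2\sigma_e^2$. The middle term therefore tends to zero with conditional probability one, and hence almost surely. The limit of $s_n(\theta)$ is thus $\sigma_e^2+\int h^2d\mu=s^*(\theta)$. $\blacksquare$

**Proof of Theorem 2:**

Take $p=2$ and $H$ as in Assumption 2.1. For fixed $\theta\in\bar\Theta$, the sequence $[y_t-\theta(x_t)]^2$ is bounded, stationary and ergodic. Hence $s_n(\theta)\to s^*(\theta)$ a.s., and Lemma A.2 applies by Assumption 2.2. $\blacksquare$

**Proof of Theorem 3:**

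Take $p=1$, and let $H$ be the law of $(x,\theta^{**}(x)+e)$ under $\mu\times P$, so that $R_n=\ell_n$ and $R=\ell^{**}$. Fix $\theta\in\bar\Theta$ and put

$$h=\theta^{**}-\theta,\qquad \psi(e,x)=|e+h(x)|-|e|,\qquad \varphi(x)=\int\psi(e,x)\,P(de).$$

Then $|\psi|\le2B$, and $\varphi$ is continuous because $|\varphi(x)-\varphi(x')|\le|h(x)-h(x')|$. We have

$$\ell_n(\theta)=\frac1n\sum_{t=1}^n|e_t|+\frac1n\sum_{t=1}^n\big[\psi(e_t,x_t)-\varphi(x_t)\big]+\int\varphi\,d\mu_n.$$

Conditionally on the inputs, the summands of the middle term are independent, centered and bounded by $4B$. As in the proof of Theorem 1, the three terms tend almost surely to $E|e_1|$, $0$ and $\int\varphi\,d\mu$. These limits add up to $\ell^{**}(\theta)$, and Lemma A.2 applies by Assumption 3.2. $\blacksquare$
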